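# LOCAL METHODS FOR GAUSSIAN NON-CONVEX MAXIMUM EIGENVALUE FUNCTIONS: ASYMPTOTIC GLOBAL OPTIMALITY UP TO AN EXPLICIT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local methods often solve bilinear matrix inequalities although the problem is NP-hard. We prove such a statement for quadratic $m\times m$ matrix functions of $n$ variables with independent Gaussian coefficients, as $m\to\infty$ and $2n/m^2\to\alpha\in(0,1/4)$. If the relative variance $\beta$ of the quadratic terms is below an explicit threshold $\beta_c(\alpha)$, then with high probability polynomially many convex steps locate a local minimizer of the maximum eigenvalue whose value is globally optimal up to $o(1)$. We compute that value and the multiplicity of the eigenvalue. If $\beta$ is small given $\alpha$, or $\alpha$ is small given $\beta$, the level set of the origin contains exactly one critical point. Above $\beta_c$ critical points of the type we describe disappear, and just above it the expected number of local minimizers is exponential.

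**Key words.** Bilinear matrix inequality (BMI), eigenvalue optimization, average-case analysis, Kac–Rice formula, continuation method.

## 1. Introduction.

Many design problems in automatic control lead to BMIs, which are NP-hard [24]. In practice they are treated by local techniques such as path following [12] or the spectral bundle method of Noll and Apkarian [18]. The convergence theory of [18] yields a critical point and says nothing about its value. Its authors report that local methods usually succeed nonetheless. They also argue heuristically, in their section 3.9, that near a multiple eigenvalue the curvature of the maximum eigenvalue $\lambda_1$ outweighs the non-convexity of the operator.

Global guarantees are known for particular synthesis problems; see [19, 26] for recent ones. Here we ask whether the curvature of $\lambda_1$ alone can provide such a guarantee.

**1.1. Random BMIs and eigenvalue programs.** Let $N=m(m+1)/2$ be the dimension of the space $\mathbb S^m$ of symmetric matrices. We use the scalar product $X\bullet Y=\operatorname{tr}(XY)/m$. A random matrix is *standard* if its coordinates in an orthonormal basis are independent $\mathcal N(0,1/N)$ variables. For independent standard $A_i,B_{ij}$ and $\beta\ge0$ put

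$$\mathcal B_\beta(x)=A_0+\sum_{i=1}^n x_iA_i+\sqrt{\beta/2}\sum_{i,j=1}^n x_ix_jB_{ij}.\tag{1.1}$$

Unlike [18] we include the squares $x_i^2$, which makes the model rotation invariant. We consider

$$\text{minimize } f_\beta(x)=\lambda_1(\mathcal B_\beta(x)),\quad x\in\mathbb R^n.\tag{1.2}$$

Its value determines for which $t$ the inequality $\mathcal B_\beta(x)\preceq tI$ is feasible. Throughout,

$$m\to\infty,\qquad n/N\to\alpha\in(0,1/4).$$

The order $n\asymp m^2$ is that of problems with matrix variables. For $\beta=0$, (1.2) is a random semidefinite program, a class studied in [1, 2]. For $\beta>0$ the function $f_\beta$ is, with high probability, convex on no open set (section 3.7).

Counting critical points by the Kac–Rice formula is a standard approach to spin glasses [5]. Transitions to a trivial landscape were found by Fyodorov and Le Doussal [10] and analyzed further by Huang and Sellke [13]. Closest to the present work are Montanari and Subag [17] on random equations, and [4, 15, 16] on empirical risks. These papers treat smooth objectives. Our lower bound follows the use of Gordon's inequality by Stojnic [21], and our threshold is of de Almeida–Thouless type [8]. Stabilization by curved constraints is known in the physics of jamming [7].

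**1.2. Purpose.** We define explicit numbers $t_*(\alpha,\beta)$ and $\beta_c(\alpha)$ and prove three results for the model (1.1).

- For $\beta<\beta_c$, with high probability the solution of the semidefinite program continues along a path of strict local minimizers to a point $x_\beta$. Both $f_\beta(x_\beta)$ and $\min f_\beta$ tend to $t_*$, and the path can be followed with polynomially many convex subproblems (Theorem 3.6).
- If $\beta\le\beta_0(\alpha)$ or $\alpha\le\alpha_0(\beta)$, with high probability $x_\beta$ is the only critical point in $\{f_\beta\le f_\beta(0)\}$. The method of [18], started at $0$, then converges to the exact global minimizer (Theorem 3.7).
- For $\beta>\beta_c$, with high probability no critical point has the limiting norm and spectrum that characterize $x_\beta$. For $\beta$ slightly above $\beta_c$ the expected number of strict local minimizers is exponential (Theorem 3.8).

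## 2. Preparation and preliminary results.

**2.1. General definitions.** "With high probability" (w.h.p.) means with probability tending to 1. Constants $c,C>0$ do not depend on $m$, while $K$ denotes a quantity bounded by a fixed power of $N$. All three may change from line to line. We write $\|X\|^2=\operatorname{tr}(X^\top X)/m$, and $X_+$ for the positive part of $X\in\mathbb S^m$. W.h.p. all $A_i,B_{ij}$ have norm at most 2.

For a quadratic operator $\mathcal F:\mathbb R^n\to\mathbb S^m$ and a point $x$ put $S=\lambda_1(\mathcal F(x))I-\mathcal F(x)$. We call $(x,Y)$ a *critical pair* if

$$Y\succeq0,\quad Y\bullet I=1,\quad SY=0,\quad \mathcal F'(x)^*Y=0.$$

Such a $Y$ exists exactly when $0\in\partial(\lambda_1\circ\mathcal F)(x)$.

Let $\sigma$ be the semicircle law on $[-2,2]$, and let $\omega(G)$ be the quadratic Wasserstein distance from the spectral distribution of $G$ to $\sigma$. The function $\omega$ is 1-Lipschitz. For standard $G$, Gaussian concentration and Wigner's theorem [3] therefore give

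$$\mathbb P(\omega(G)\ge\epsilon)\le e^{-N(\epsilon-o(1))^2/2}.\tag{2.1}$$

We use Gordon's comparison theorem in the following form.

**Theorem 2.1** ([11], see also [23]). *Let the matrix $\mathbf G$ and the vectors $g,g'$ have independent $\mathcal N(0,1)$ entries. Let $e(i)$, $u(j)$, $\phi(i,j)$ be continuous on compact index sets. Then for every $t$,*

$$\mathbb P\big(\min_i\max_j\,[u^\top\mathbf Ge+\phi]<t\big)\le2\,\mathbb P\big(\min_i\max_j\,[\,|e|\,g^\top u+|u|\,g'^\top e+\phi]\le t\big).$$

Below, $W$ is a GOE matrix of order $n$ or $n-1$ with off-diagonal variance $1/N$. The vectors $w,w'$ have $\mathcal N(0,1/N)$ entries, and all of these are independent.

**Lemma 2.2.** *Let $s\ge0$, $g>0$, $s^2g^2<\alpha$ and $\epsilon>0$. With probability at least $1-e^{-cN}$, for all vectors $e$ and reals $k,k'$,*

$$s\,e^\top We+2(kw+k'w')^\top e\ge-(\alpha/g+s^2g)|e|^2-(g+\epsilon)(k^2+k'^2).$$

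*Proof.* The number $\gamma=\alpha/g+s^2g$ exceeds the spectral edge $2s\sqrt\alpha$ of $sW$. So $sW+\gamma I$ is uniformly positive definite, and the semicircle law gives $N^{-1}\operatorname{tr}(sW+\gamma I)^{-1}\to g$. The Gram matrix of $w,w'$ with respect to this inverse concentrates at $gI_2$. Each of these statements holds, to any fixed tolerance, outside an exponentially unlikely event. Now complete the square. □

**2.2. The limiting program.** Each coordinate of $\mathcal B_\beta$ has covariance $\xi(x^\top x')/N$, where $\xi(q)=1+q+\beta q^2/2$. We always write $q=|x|^2$ and

$$\rho=\frac{q\xi'}{\xi}\in(0,2),\qquad\chi=\frac{q\xi''}{\xi'}\in[0,1),\qquad v=1+\chi-\rho>0.$$

Then $q\rho'=\rho v$ and $q\chi'=\chi(1-\chi)$. For $0\le\theta\le2$ put

$$p=\sigma(\theta,2),\quad\mu=\int(y-\theta)_+d\sigma,\quad a=\int(y-\theta)_+^2d\sigma,\quad k=\mu+\theta p=\frac{(4-\theta^2)^{3/2}}{6\pi}.$$

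Let $\delta(y,z)\in[0,1]$ be the divided difference of $(\cdot-\theta)_+$, and put

$$D=\iint\delta\,d\sigma d\sigma,\qquad D_2=\iint\delta^2d\sigma d\sigma.$$

The Hilbert transform of $\sigma$ is $y/2$ on $[-2,2]$, so $D=\int y(y-\theta)_+d\sigma=a+\theta\mu$. Moreover $a'=-2\mu$, $\mu'=-p$, $D'=-k$ and $a(0)=D(0)=1/2$.

Define $\theta(q)$ by $a(\theta(q))=\alpha\rho(q)$. Since $\alpha<1/4$, we have $\theta(q)>\theta_\infty>0$, where $a(\theta_\infty)=2\alpha$. The limiting program is to minimize $t(q)=\sqrt{\xi(q)}\,\theta(q)$. Differentiation shows that $t'$ has the sign of

$$h(q)=\theta\mu-\alpha v=D-\alpha(1+\chi).$$

**Lemma 2.3.** *The function $h$ has exactly one zero $q_*>0$. At this zero*

$$2qh'=ka\theta/\alpha-2\alpha\chi(1-\chi)>0.\tag{2.2}$$

*Proof.* We have $h\to-\alpha$ as $q\to0$. For large $q$ we have $h>0$, because $v\to0$. It therefore suffices to prove (2.2) at every zero. The equality follows from $q\theta'=-av/(2\mu)$. As $\alpha=D/(1+\chi)$, the inequality reads

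$$\frac{ka\theta}{2D^2}>\frac{\chi(1-\chi)}{(1+\chi)^2}.\tag{2.3}$$

The right side is at most $1/8$ and decreases for $\chi\ge1/3$. Cauchy–Schwarz gives $D^2\le2ka$, which settles the case $\theta>1/2$. Let $\theta\le1/2$, so that $p>1/3$, and put $k_0=k(0)=4/(3\pi)$. Note that $1/2-D\le k_0\theta$.

Suppose $D\ge1/3$. Then $\chi>4D-1\ge1/3$, so it suffices to show $ka\theta\ge(2D-\frac12)(\frac12-D)$. The function $a-(2D-\frac12)$ vanishes at 0 and has derivative $2\theta p$, so it is at least $\theta^2/3$. Hence $ak/k_0\ge a-3\theta^2/16\ge2D-\frac12$, which gives the claim.

Suppose $D<1/3$. Then $\theta>0.39$, $k>0.38$, $D>0.28$ and $\theta\mu\le\theta(k_0-\theta/3)<0.13$. Thus $a/D^2\ge(D-0.13)/D^2\ge1.83$, and the left side of (2.3) exceeds $0.135$. □

Put $\theta_*=\theta(q_*)$ and $t_*=t(q_*)=\min t$. By (2.2) these depend smoothly on $\beta$. Eliminating $q$ gives

$$\beta=\frac{\chi(2-2\rho+\chi\rho)}{2\rho(1-\chi)^2},\qquad\rho=\frac{a(\theta)}\alpha,\qquad\chi=\frac{D(\theta)}\alpha-1,\tag{2.4}$$

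at $\theta=\theta_*$.

**Definition 2.4.** *Let $\theta_c\in(0,2)$ be the unique solution of $D+D_2=2\alpha$. The threshold $\beta_c(\alpha)$ is the value of (2.4) at $\theta=\theta_c$.*

By (2.4) the continuous map $\beta\mapsto\theta_*$ is injective, hence monotone. At $q_*$ we have $2\alpha-D-D_2=D-D_2-2\alpha\chi$. This is positive for $\beta=0$. It is negative for large $\beta$, because $D\ge\alpha$ keeps $\rho$ away from 0, so that (2.4) forces $\chi\to1$ and $D\to2\alpha$. Therefore $0<\beta_c<\infty$, and

$$\operatorname{sign}(D-D_2-2\alpha\chi)=\operatorname{sign}(\beta_c-\beta)\quad\text{at }q=q_*.\tag{2.5}$$

Here $2\alpha\chi$ measures the non-convexity of the operator, and $D-D_2=\iint\delta(1-\delta)$ measures the curvature of $\lambda_1$.

**2.3. A global lower bound.**

**Lemma 2.5.** *For every $\beta\ge0$ and $\epsilon>0$, w.h.p. $f_\beta(x)\ge\sqrt{\xi(q)}\,(\theta(q)-\epsilon)$ for all $x\in\mathbb R^n$.*

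*Proof.* The matrix $\mathcal B_\beta(x)/\sqrt\xi$ is the image of the unit vector $(1,x,\sqrt{\beta/2}\,x\otimes x)/\sqrt\xi$ under a Gaussian linear map. Write $\lambda_1$ as a maximum over $Y\succeq0$, $Y\bullet I=1$, and apply Theorem 2.1 on balls of increasing radius. The comparison process is

$$G\bullet Y+\|Y\|\gamma(x),\qquad\gamma(x)=\xi^{-1/2}\big(w_0+w^\top x+\tfrac12\sqrt\beta\,x^\top Wx\big),$$

with $G$ standard and $w_0\sim\mathcal N(0,1/N)$.

Lemma 2.2 gives $2\sqrt\xi\,\gamma(x)\ge-\alpha q/g-g\xi'-o(1)$. The best choice $g^2=\alpha q/\xi'$ is admissible because $\chi<1$. Finitely many values of $g$ achieve any fixed accuracy, so $\gamma(x)\ge-\sqrt{\alpha\rho}-o(1)$ uniformly in $x$. For $\beta=0$ this bound is just Cauchy–Schwarz.

Take $\theta=\theta(q)-\epsilon/2$, with $\epsilon$ small, and $Y$ proportional to $(G-\theta I)_+$. The comparison process is then at least $\theta+(a(\theta)-\sqrt{a(\theta)\alpha\rho})/\mu(\theta)-o(1)\ge\theta-o(1)$, uniformly in $x$. □

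Thus w.h.p. $f_\beta$ is coercive and $\min f_\beta\ge t_*-o(1)$. Since $f_\beta(0)\to2$, w.h.p. the level set of the origin lies in

$$q\le\bar q:=4/\theta_\infty^2-1+\alpha.\tag{2.6}$$

Observe that $\bar q\to0$ as $\alpha\to0$. Also, w.h.p. the top spectral gap of $A_0$, which is of order $m^{-2/3}$, exceeds $1/N$, and $|\nabla f_\beta(0)|\ge1$. By perturbation of a simple eigenvalue, there is then no critical point with $q\le N^{-C}$.

**2.4. Regular critical pairs.** Fix $\eta>0$. For a critical pair of a quadratic operator $\mathcal F$ put

$$Q(d,\tau)=Y\bullet\mathcal F''[d,d]+2\,Y\bullet\Delta_0(S+\eta I)^{-1}\Delta_0,\qquad\Delta_0=\mathcal F'(x)d-\tau I.$$

The second term is a regularized version of the second derivative of $\lambda_1$ [25]. Define the *margin* of the pair as the smaller of

$$\min_{|d|^2+\tau^2=1}Q(d,\tau)\quad\text{and}\quad\min_{U\in\mathbb S^m,\ \|U\|=1}\big(|\mathcal F'(x)^*U|+|U\bullet I|+\|SU\|\big).\tag{2.7}$$

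These quantify second-order sufficiency and transversality [20, 22]. If $|x|$ and the coefficients of $\mathcal F$ are bounded by $N$, the margin is $K$-Lipschitz in $x$, $Y$ and the coefficients.

**Lemma 2.6.** *Assume these bounds, and let $(x,Y)$ have margin at least $c$. There is a radius $r\ge1/K$ with the following properties.*

*(a) For $|d|,\|\Omega\|\le r$,*

$$\lambda_1(\mathcal F(x+d)+\Omega)\ge\lambda_1(\mathcal F(x))+Y\bullet\Omega+\tfrac c4|d|^2-K\|\Omega\|^2.$$

*(b) Let the coefficients of a quadratic operator $\tilde{\mathcal F}$ be within $\epsilon\le r$ of those of $\mathcal F$. Every critical pair of $\tilde{\mathcal F}$ with $|\tilde x-x|\le r$ satisfies $|\tilde x-x|+\|\tilde Y-Y\|\le K\epsilon$. If $\epsilon\le1/K$, there is exactly one such pair.*

*Proof.* (a) Let $\tau$ be the increment of $\lambda_1$. Then $\Delta:=\mathcal F(x+d)+\Omega-\mathcal F(x)-\tau I\preceq S$. Put $R=(S+\eta I)^{-1}$, so that

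$$Y\bullet(I+\Delta R)(\Delta-S)(I+R\Delta)\le0.$$

Using $SY=0$ and $RSR\preceq R$, we obtain $Y\bullet\Delta+Y\bullet\Delta R\Delta\le K\|\Delta\|^3$. Now $Y\bullet\Delta=\frac12Y\bullet\mathcal F''[d,d]+Y\bullet\Omega-\tau$ and $|\tau|\le K(|d|+\|\Omega\|)$. Hence

$$\tau\ge Y\bullet\Omega+\tfrac12Q(d,\tau)-K(|d|\|\Omega\|+\|\Omega\|^2+|d|^3),$$

which implies (a).

(b) Put $d=\tilde x-x$ and $U=\tilde Y-Y$. Then $U\bullet I=0$, $SU=(S-\tilde S)\tilde Y$ and $\mathcal F'(x)^*U=(\mathcal F'(x)-\tilde{\mathcal F}'(\tilde x))^*\tilde Y$. By (2.7), $\|U\|\le K(|d|+\epsilon)$. After decreasing $r$, the second pair therefore has margin at least $c/2$.

Apply (a) at $x$ with $\Omega=(\tilde{\mathcal F}-\mathcal F)(\tilde x)$, and at $\tilde x$ with $\Omega=(\mathcal F-\tilde{\mathcal F})(x)$. Adding the two gives $|d|^2\le K\epsilon(|d|+\|U\|+\epsilon)$, and the estimate follows.

For $\epsilon\le1/K$, part (a) shows that $\lambda_1\circ\tilde{\mathcal F}$ attains its minimum over the ball in the interior. Uniqueness follows from the estimate with $\epsilon=0$, applied to $\tilde{\mathcal F}$. □

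## 3. Analysis of the critical points.

**3.1. A counting formula.** We merge the value and the multiplier of a critical pair of $\mathcal B=\mathcal B_\beta$, $x\ne0$, into the single matrix

$$G=\mathcal B(x)/\sqrt\xi+\sqrt{\alpha\rho}\;Y/\|Y\|.\tag{3.1}$$

Conversely, given $x\neq0$ and $G\in\mathbb S^m$, let $\hat\theta$ be the unique number for which $P=(G-\hat\theta I)_+$ satisfies $\|P\|^2=\alpha\rho$. Put $\hat\mu=P\bullet I$. Critical pairs correspond bijectively to zeros of

$$\Phi(x,G)=\big(\mathcal B'(x)^*P,\ \ \mathcal B(x)/\sqrt\xi-G+P\big),$$

with $Y=P/\hat\mu$ and $f_\beta(x)=\sqrt\xi\,\hat\theta$. We define the *deviation* of $(x,G)$ as

$$\operatorname{dev}=|q-q_*|+\omega(G).$$

For almost all $(x,G)$ the map $(\cdot)_+$ has a derivative $\mathcal D$ at $G-\hat\theta I$. Its $N$ eigenvalues $\delta$ are the divided differences of $(\cdot-\hat\theta)_+$ at pairs of eigenvalues of $G$. Writing $\langle\cdot\rangle$ for the average over them, put for $\lambda>0$

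$$\hat\psi(\lambda)=\langle\log(1-\delta+\lambda\delta)\rangle-\alpha\log\lambda-\tfrac12\alpha\chi(\lambda^2-1),\qquad\hat V(\lambda)=\Big\langle\frac{\lambda\delta(1-\delta)}{(1-\delta+\lambda\delta)^2}\Big\rangle,$$

$$\hat\Gamma(\lambda)=\hat\psi(\lambda)+\max_{0\le u\le2}\big[\alpha\chi\lambda^2(2u-u^2)-u\hat V(\lambda)\big],\qquad\hat\Pi=\frac{(\hat\theta\hat\mu-\alpha v)^2}{2\alpha v}.$$

The same letters without hats refer to the law $\sigma$ and the level $\theta(q)$. The hatted quantities converge to them as $\omega(G)\to0$, locally uniformly in $q>0$, $\beta$ and $\lambda$. We record that

$$\psi'(1)=h(q),\qquad V(1)=D-D_2,\qquad\lambda(\lambda\psi')'=V(\lambda)-2\alpha\chi\lambda^2,\tag{3.2}$$

$$\hat\Gamma(1)\le\alpha\chi,\qquad\hat\Gamma(1)=0\ \text{ if }\ \hat V(1)\ge2\alpha\chi.\tag{3.3}$$

We next describe the law of the derivatives of $\mathcal B$ at $x$, given $\Phi(x,G)=0$. Subscripts $r$ and $\perp$ denote derivatives along $x/|x|$ and orthogonal to $x$. A superscript $\circ$ denotes projection onto the orthogonal complement of $P$. Let $J$ have independent standard columns, and let $G_1$ be standard. Rotating $x$ to the first axis, Gaussian regression gives, with $a=\alpha\rho$,

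$$\begin{aligned}
&\mathcal B_\perp=\sqrt{\xi'}\,J^\circ,\qquad\mathcal B_r=\sqrt{\xi'}\,(\sqrt\rho\,X+\sqrt v\,G_1^\circ),\qquad X=G-P-(\hat\theta\hat\mu/a)P,\\
&P\bullet\mathcal B_{\perp\perp}=\sqrt{\beta a}\,W,\qquad P\bullet\mathcal B_{r\perp}=\sqrt{\beta a(1-\chi)}\,w,\\
&P\bullet\mathcal B_{rr}=-\xi'\xi^{-1/2}\chi(1-\chi)\hat\theta\hat\mu/v+\mathcal N(0,O(1/N)).
\end{aligned}\tag{3.4}$$

The Gaussian objects here are independent. For the last line, note that a coordinate of $\mathcal B_{rr}$ has covariance $\beta q/N$ with that of $\mathcal B$, and $2\beta\sqrt q/N$ with that of $\mathcal B_r$.

Let $\mathcal M$ be the Jacobian of $\Phi$, with its $x$-columns multiplied by $\sqrt{\xi/\xi'}$ and its first $n$ rows by $1/\sqrt{\xi'}$. By (3.4),

$$\mathcal M=\mathcal M_0+\mathcal R,\qquad\mathcal M_0=\begin{pmatrix}sW&J^*\mathcal D\\J&\mathcal D-I\end{pmatrix},\qquad s^2=\alpha\chi.\tag{3.5}$$

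Here $W$ and $J$ have been completed to $n$ columns by independent entries. The matrix $\mathcal R$ has bounded rank. It accounts for the radial row and column, the projection, and the derivative of $\hat\theta$.

From now on $N^{-C}\le q\le C$, and $\beta$ is bounded. Since $\hat\mu\ge\|P\|/\sqrt m$, each fixed moment of $\|\mathcal R\|$ is at most $K(1+\|G\|)^C$.

**Lemma 3.1.** *Let $\mathcal E$ be a rotation invariant measurable property of $(x,G)$ and the coefficients. The expected number of zeros of $\Phi$ with property $\mathcal E$ equals*

$$\frac{N^n}{n!}\int\mathbb E_G\Big[e^{N(\alpha\chi/2-\hat\Pi+o(1))}\;\mathbb E\big(|\det\mathcal M|\,1_{\mathcal E}\mid\Phi=0\big)\Big]dq,\tag{3.6}$$

*where $G$ is standard.*

*Proof.* Fix all coefficients except $A_0$ and the numbers $A_i\bullet I$. As $\hat\mu>0$, the equation $\Phi=0$ expresses these $N+n$ Gaussian variables as a locally Lipschitz function of $(x,G)$. The area formula [9] for this function yields the Kac–Rice formula. That is, the expected number of zeros is the integral over $(x,G)$ of the density of $\Phi$ at 0, times the conditional mean of $|\det\Phi'|1_{\mathcal E}$.

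The second component of $\Phi$ has density $(N/2\pi)^{N/2}e^{-N\|G-P\|^2/2}$ at 0, where $\|G-P\|^2=\|G\|^2-\alpha\rho-2\hat\theta\hat\mu$. Given that it vanishes, the first component has density

$$v^{-1/2}\Big(\frac N{2\pi\xi'\alpha\rho}\Big)^{n/2}e^{-N(\hat\theta\hat\mu)^2/(2\alpha v)}.$$

Further, $\det\Phi'=(\xi'/\sqrt\xi)^n\det\mathcal M$, and the sphere $|x|^2=q$ contributes $(2\pi eq/n)^{n/2}e^{o(N)}$. The $n$-th powers multiply to $e^{-\alpha N/2+o(N)}N^n/n!$. Completing the square in $\hat\theta\hat\mu$ gives (3.6). □

We also let $b=\sqrt{\beta/2}$ vary over a bounded interval. The coarea formula [9] then gives the expected length (one-dimensional Hausdorff measure) of the zero set in $(x,G,b)$. One integrates (3.6) over $b$ and replaces the determinant by the Euclidean norm of the maximal minors of the extended Jacobian. Each of these minors again has the form (3.5).

**3.2. The determinant.** Concentration of regularized determinants is a known tool [6]. We combine it with a normal family argument, which reduces the problem to an exact formula for a signed determinant.

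**Lemma 3.2.** *Uniformly for $\lambda$ in compact subsets of $(0,\infty)$, every matrix of the form (3.5) satisfies*

$$\mathbb E(\det\mathcal M^2\mid\Phi=0)^{1/2}\le(1+\|G\|)^C\,\frac{n!}{N^n}\,e^{N(\hat\Gamma(\lambda)-\alpha\chi/2+o(1))}.$$

*Proof.* 1) Let $H$ be the symmetric matrix obtained from $\mathcal M_0$ by replacing the off-diagonal blocks with $J^*\mathcal D^{1/2}$ and $\mathcal D^{1/2}J$. Note that $\det H=\det\mathcal M_0$.

Fix a small $t>0$ and put $\epsilon=t^2/(1+\|J\|)$. Conjugation by $\operatorname{diag}(I,(\mathcal D+\epsilon^2)^{1/2})$ brings $\mathcal M_0$ within $t^2$ of $H$ in operator norm. Weyl's inequalities for singular values give

$$|\det\mathcal M|\le\Lambda\prod_i(|\lambda_i(H)|+t^2),$$

where each fixed moment of $\Lambda$ is at most $K(1+\|G\|)^C$. If $|z-\mathrm it|\le t^2$, the product is at most $(1+4t)^{n+N}|\det(H+z)|$.

2) For $\operatorname{Im}z>0$ let $L(z)=\sum_i\log(\lambda_i(H)+z)$. As a function of the underlying $\mathcal N(0,1)$ variables, $L(z)$ is Lipschitz with constant $C/\operatorname{Im}z$. By Gaussian concentration the holomorphic function $\varphi(z)=\mathbb Ee^{L(z)-\mathbb EL(z)}$ satisfies

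$$|\varphi(z)|\le e^{C/(\operatorname{Im}z)^2},\qquad|\varphi(z)-1|\le\tfrac12\ \text{ for }\operatorname{Im}z\ge C.$$

The functions with these two properties form a compact family, and none of them vanishes on a disc. Hence $|\varphi(z)|\ge c(t)$ at some $z$ with $|z-\mathrm it|\le t^2$. At this point concentration gives

$$(\mathbb E|\det(H+z)|^4)^{1/4}\le C(t)\,|\mathbb E\det(H+z)|.$$

3) Take the Schur complement of the lower block and expand in the independent rank-one terms given by the rows of $J$. A principal minor of $sW+z$ of order $j$ has mean $j!\,[\zeta^j]e^{z\zeta-s^2\zeta^2/(2N)}$, where $[\zeta^j]$ extracts a coefficient. Summing over the minors gives

$$\mathbb E\det(H+z)=(-1)^N\frac{n!}{N^n}\,[\zeta^n]\Big\{e^{Nz\zeta-Ns^2\zeta^2/2}\prod_\delta(1-\delta-z+\zeta\delta)\Big\}.\tag{3.7}$$

For $\zeta=\lambda e^{\mathrm i\phi}$ and $u=1-\cos\phi$ we have $\operatorname{Re}\zeta^2=\lambda^2-2\lambda^2(2u-u^2)$ and

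$$|1-\delta+\zeta\delta|\le(1-\delta+\lambda\delta)\exp\Big(-\frac{u\lambda\delta(1-\delta)}{(1-\delta+\lambda\delta)^2}\Big).\tag{3.8}$$

The right side of (3.8) is bounded away from 0, so the terms containing $z$ cost a factor $e^{CtN}$. Apply Cauchy's estimate on $|\zeta|=\lambda$, combine the three steps by Hölder's inequality, and let $t\to0$ after $N\to\infty$. □

By Cauchy–Schwarz, the expected number of zeros with property $\mathcal E$ is thus at most

$$\int\mathbb E_G\Big[(1+\|G\|)^Ce^{N(\hat\Gamma(\lambda)-\hat\Pi+o(1))}\,\mathbb P(\mathcal E\mid\Phi=0)^{1/2}\Big]dq.\tag{3.9}$$

The integral of (3.9) over $b$ bounds the expected length in the same way.

**3.3. Curvature against non-convexity.** Put $T(\lambda)=\iint\delta/(1-\delta+\lambda\delta)\,d\sigma d\sigma$, so that $\psi'(\lambda)=T(\lambda)-\alpha/\lambda-\alpha\chi\lambda$. We shall see that $\psi'$ controls $Q$ orthogonally to $x$. The radial direction is controlled by

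$$E(\lambda)=vT(\lambda)+\rho\theta^2(p-\mu^2/a)/\lambda-\chi(1-\chi)(\alpha\lambda+\theta\mu/v).$$

**Lemma 3.3.** *Consider a compact set of triples $(\beta,q,\lambda)$, with $q,\lambda>0$, on which*

$$\psi'(\lambda)>0,\qquad E(\lambda)>0,\qquad\chi\lambda^2<1,\qquad p^2<\alpha.\tag{3.10}$$

*There are $\eta,\epsilon_0,c_0>0$ such that, whenever $\omega(G)\le\epsilon_0$, the margin is at least $2c_0$ with conditional probability at least $1-e^{-cN}$.*

*Proof.* 1) Write $d=\sqrt{\xi/\xi'}\,(\zeta x/|x|+e)$ with $e\perp x$, and $\tau=\sqrt\xi\,\nu$. It suffices to consider $|e|^2+\zeta^2+\nu^2=1$. By (3.4), up to a term of variance $O(1/N)$,

$$\frac{\hat\mu Q}{\sqrt\xi}=s\,e^\top We+2s\sqrt{1-\chi}\,\zeta w^\top e-\frac{\chi(1-\chi)\hat\theta\hat\mu}v\zeta^2+\Delta\bullet\kappa\Delta,$$

where $\Delta=J^\circ e+\zeta(\sqrt v\,G_1^\circ+\sqrt\rho\,X)-\nu I$. In an eigenbasis of $G$, the operator $\kappa$ multiplies the entry $(i,j)$ by

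$$\frac{p_i}{s_j+\eta/\sqrt\xi}+\frac{p_j}{s_i+\eta/\sqrt\xi},$$

with $p_i=(\lambda_i(G)-\hat\theta)_+$ and $s_i=(\hat\theta-\lambda_i(G))_+$.

Since $P\bullet\Delta=-\nu\hat\mu$, Cauchy–Schwarz on the diagonal gives $\Delta\bullet\kappa\Delta\ge2\hat\mu\nu^2/\eta$. Put $\kappa_1=(1-\sqrt\eta)\kappa$. For every $U$ in the range of $\kappa_1$ it follows that

$$\Delta\bullet\kappa\Delta\ge2\hat\mu\nu^2/\sqrt\eta+2U\bullet\Delta-U\bullet\kappa_1^{-1}U.$$

2) Condition on everything except $J$, and apply Theorem 2.1, maximizing over such $U$ with $\|U\|\le C$. This replaces $U\bullet J^\circ e$ by $|e|\,U\bullet G_2^\circ+\|U^\circ\|w'^\top e$, with $G_2$ standard. In the comparison problem choose $U=\mathcal K\Omega$, where

$$\mathcal K=\kappa_1(I+\lambda\kappa_1)^{-1},\qquad\Omega=|e|G_2^\circ+\zeta(\sqrt v\,G_1^\circ+\sqrt\rho\,X)-\nu I.$$

Then $2U\bullet\Omega-U\bullet\kappa_1^{-1}U=\Omega\bullet\mathcal K\Omega+\lambda\|U\|^2$. Lemma 2.2 with $g=\lambda$ bounds the terms containing $W,w,w'$ from below by

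$$-(\alpha/\lambda+\alpha\chi\lambda)|e|^2-(\lambda+\epsilon)\big(\|U\|^2+\alpha\chi(1-\chi)\zeta^2\big).$$

3) We have $0\preceq\mathcal K\preceq I/\lambda$, and as $\eta\to0$ its eigenvalues tend to $\delta/(1-\delta+\lambda\delta)$. Given $\epsilon$, choose first $\eta$ and then $\epsilon_0$ small. Concentration of Gaussian quadratic forms gives, outside an exponentially unlikely event,

$$\Omega\bullet\mathcal K\Omega\ge T(\lambda)(|e|^2+v\zeta^2)+\rho\theta^2(p-\mu^2/a)\zeta^2/\lambda-C|\nu|-\epsilon.$$

The middle term comes from $X$, which equals $\hat\theta(I-\hat\mu P/a)$ on the range of $P$. Altogether the comparison value is at least

$$\psi'(\lambda)|e|^2+E(\lambda)\zeta^2+2\hat\mu\nu^2/\sqrt\eta-C|\nu|-C\epsilon,$$

with $C$ independent of $\eta$ and $\epsilon$. For small $\epsilon$ and $\eta$ this exceeds a positive constant.

4) It remains to bound the second minimum in (2.7). Let $\mathcal U$ be the space of symmetric matrices supported on the eigenvectors of $G$ with eigenvalue above $\hat\theta-\epsilon$. Since $p^2<\alpha$, we have $\dim\mathcal U\le(1-c)n$ for small $\epsilon$ and $\epsilon_0$.

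Outside an exponentially unlikely event, the Gaussian map $J^*$ is then bounded, and bounded below on $\mathcal U\cap P^\perp$. The component of $U$ orthogonal to $\mathcal U$ is at most $C\|SU\|/\epsilon$. The component in $\mathcal U\cap P^\perp$ is then controlled by $|\mathcal B'(x)^*U|$. The component along $P$ is controlled by $|U\bullet I|$, because $\hat\mu\ge c$. □

At $q=q_*$ we have $T(1)=a+\theta\mu$ and $\theta\mu=\alpha v$. Substitution gives

$$E(1)=ka\theta/\alpha-2\alpha\chi(1-\chi)>0\tag{3.11}$$

by (2.2). If $\beta\le\beta_c$, then also $p^2<D_2\le\alpha(1-\chi)$. If $\beta<\beta_c$, then $\psi'(1)=0<\psi''(1)$ by (2.5) and (3.2). So for $\beta<\beta_c$ condition (3.10) holds with $\lambda$ slightly above 1 and $q$ near $q_*$.

**3.4. Localization.** For every $\epsilon>0$, uniformly for bounded $\beta$, we have

$$\int_{q\le C}\mathbb E_G\big[(1+\|G\|)^Ce^{-N\hat\Pi}1_{\operatorname{dev}\ge\epsilon}\big]dq\le e^{-c(\epsilon)N}.\tag{3.12}$$

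Indeed, by (2.1) we may assume that $\omega(G)$ is as small as we like. For small $q$ we have $\hat\theta\hat\mu\le\|G\|\sqrt{\alpha\rho}\le\alpha v/2$, so $\hat\Pi\ge c$. For the remaining $q$, $\hat\Pi$ is close to $h(q)^2/(2\alpha v)$, which is positive away from $q_*$.

**Lemma 3.4.** *Let $\bar\beta<\beta_c$. There are $\eta,\epsilon_0,c_0>0$ such that the following holds for every $\epsilon\in(0,\epsilon_0)$. Call a zero of $\Phi$ bad if $\operatorname{dev}\le\epsilon_0$, and either $\operatorname{dev}\ge\epsilon/2$ or its margin is below $2c_0$.*

*(a) For each fixed $\beta\le\bar\beta$, w.h.p. there is no bad zero.*

*(b) W.h.p. the bad zeros $(x,G,b)$ with $0\le b\le\sqrt{\bar\beta/2}$ have total length at most $e^{-cN}$.*

*Proof.* By (2.5) and (3.3), $\hat\Gamma(1)=0$ when $\operatorname{dev}\le\epsilon_0$ and $\epsilon_0$ is small. Insert (3.12) and Lemma 3.3 into (3.9) and its version for lengths. Then use Markov's inequality. □

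**Lemma 3.5.** *There are $\beta_0(\alpha)>0$ and $\alpha_0(\beta)>0$ with the following property. If $\beta\le\beta_0(\alpha)$ or $\alpha\le\alpha_0(\beta)$, then $\beta\le\beta_c/2$, and w.h.p. every critical pair with $f_\beta(x)\le f_\beta(0)$ has $\operatorname{dev}=o(1)$.*

*Proof.* We may assume $N^{-C}\le q\le\bar q$, by (2.6).

1) Fix $\alpha$, and take $\epsilon_0$ from Lemma 3.4 with $\bar\beta=\beta_c/2$. By (3.3), $\hat\Gamma(1)\le\alpha\beta\bar q$. For small $\beta$ this is less than $c(\epsilon_0)/2$ in (3.12). So w.h.p. all pairs in question have $\operatorname{dev}\le\epsilon_0$, and Lemma 3.4(a) applies.

2) Fix $\beta$ and let $\alpha$ be small. Then $\rho$ and $\chi$ are uniformly small, and $v$ is close to 1. Since $\hat\Gamma(1)\le\alpha\chi$, the region $\omega(G)>\sqrt\alpha$ contributes an exponentially small amount to (3.9), by (2.1). So does the region $\hat\theta\hat\mu<\alpha/2$, where $\hat\Pi\ge\alpha/20$.

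In the remaining region we show that $\hat V(1)\ge\alpha/2000$. As $\omega(G)$ and $\|P\|$ are small, $\hat\theta\ge1$. Also $\hat\theta<3$, for otherwise

$$\hat\theta\hat\mu\le3\|(G-2I)_+\|\,\|P\|\le3\alpha\sqrt\rho<\alpha/2.$$

Thus $\hat\mu\ge\alpha/6$. Eigenvalues above $\hat\theta+1$ contribute at most $\alpha\rho\le\alpha/12$ to $\hat\mu$. At least a third of the eigenvalues lie in $[-3,0]$. Pairing one of these with an eigenvalue $y\in(\hat\theta,\hat\theta+1]$ gives $\delta(1-\delta)\ge(y-\hat\theta)/49$. Summing proves the claim.

Hence $\hat\Gamma(1)=0$ in this region, and (3.12) gives $\operatorname{dev}=o(1)$.

Finally, $\beta_c\to\infty$ as $\alpha\to0$. To see this, put $\ell=2-\theta_c$. The square root edge of $\sigma$ gives $D\asymp\ell^{5/2}$, $D_2\asymp\ell^3$ and $a\asymp\ell^{7/2}$. Then $\alpha\asymp\ell^{5/2}$, and (2.4) yields $\beta_c\asymp\ell^{-2}\asymp\alpha^{-4/5}$. □

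**3.5. Continuation algorithm.** The algorithm switches the quadratic terms on gradually. Its inner step is the usual proximal step for the linearized operator [14].

> **Continuation algorithm for (1.2)**
>
> 1. Choose $L>0$, a number of stages $j_{\max}$ and a tolerance $\varepsilon$. Let $x$ minimize the convex function $f_0$, and put $j=1$.
> 2. Let $\mathcal B=\mathcal B_{\beta'}$ with $\beta'=(j/j_{\max})^2\beta$.
> 3. Let $d$ minimize $\lambda_1(\mathcal B(x)+\mathcal B'(x)d)+\frac L2|d|^2$. Replace $x$ by $x+d$. If $|d|>\varepsilon$, repeat this step.
> 4. If $j=j_{\max}$, stop. Otherwise increase $j$ by one and go to step 2.

**Theorem 3.6.** *Let $0<\alpha<1/4$ and $0\le\beta<\beta_c(\alpha)$ in the model (1.1).*

*(a) There is $\epsilon_0>0$ such that w.h.p. exactly one critical pair $(x_\beta,Y_\beta)$ has deviation at most $\epsilon_0$. It is joined to the unique minimizer of $f_0$ by a continuous path of strict local minimizers of $f_{\beta'}$, $0\le\beta'\le\beta$.*

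*(b) In probability,*

$$f_\beta(x_\beta)\to t_*,\qquad\min_{\mathbb R^n}f_\beta\to t_*,\qquad|x_\beta|^2\to q_*.$$

*The multiplicity of $\lambda_1(\mathcal B_\beta(x_\beta))$ is $(p(\theta_*)+o(1))\,m$.*

*(c) For every fixed $\gamma>0$, one can choose $L$, $j_{\max}$ and $1/\varepsilon$ as fixed powers of $N$ so that w.h.p. the algorithm solves polynomially many convex programs and returns a point within $N^{-\gamma}$ of $x_\beta$.*

*Proof.* 1) Use Lemma 3.4 with $\bar\beta=\beta$, and fix $\epsilon<\epsilon_0$. By Lemmas 2.5, 3.5 and 3.4(a), w.h.p. $f_0$ has a minimizer with deviation below $\epsilon/2$ and margin at least $2c_0$. By convexity and Lemma 2.6 it gives the only critical pair of $f_0$.

As long as the deviation is at most $\epsilon$ and the margin is at least $c_0$, Lemma 2.6(b) continues the pair uniquely, and $K$-Lipschitz continuously, over a further $b$-interval of length $1/K$. Both the deviation and the margin are $K$-Lipschitz functions of $(x,G,b)$ on this part of the zero set. To reach deviation $\epsilon$ or margin $c_0$, the path would have to contain bad zeros of total length at least $1/K$. Lemma 3.4(b) excludes this, so the path extends to $\beta$.

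2) Consider any critical pair of $\mathcal B_\beta$ with deviation at most $\epsilon_0$. By Lemma 3.4(a) it is not bad. The argument in 1) continues it backwards to the unique critical pair of $f_0$. By local uniqueness the two paths coincide. This proves (a).

3) Since $\epsilon$ was arbitrary, the deviation tends to 0 in probability. Hence $\hat\theta\to\theta_*$ and $f_\beta(x_\beta)\to t_*$. Lemma 2.5 gives the matching lower bound on $\min f_\beta$. The multiplicity is the number of eigenvalues of $G$ that are at least $\hat\theta$. This proves (b).

4) Let $r$ be the radius in Lemma 2.6, and let $\bar x$ be the point of the path at the current stage. For a sufficiently large polynomial $L$, a step taken within distance $r$ of $\bar x$ has $|d|\le r/2$ and decreases the objective by at least $L|d|^2/4$.

Suppose the stage starts within $1/K$ of $\bar x$, so close that its value exceeds that of $\bar x$ by less than $c_0r^2/16$. By Lemma 2.6(a) all its iterates stay within $r/2$ of $\bar x$. The stage therefore ends after at most $K/\varepsilon^2$ steps.

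The last iterate $x+d$ is critical for the operator

$$y\mapsto\mathcal B(x)+\mathcal B'(x)(y-x)+\tfrac L2|y-x|^2I.$$

The value and derivative of this operator at $x+d$ are within $K\varepsilon$ of those of $\mathcal B$. So $x+d$ is critical for an affine perturbation of $\mathcal B$ of that size, and Lemma 2.6(b) gives $|x+d-\bar x|\le K\varepsilon$. The path moves by at most $K/j_{\max}$ per stage. Induction on $j$ proves (c). □

**Theorem 3.7.** *Let $0<\alpha<1/4$ in the model (1.1), and suppose $\beta\le\beta_0(\alpha)$ or $\alpha\le\alpha_0(\beta)$. Then w.h.p. $x_\beta$ is the unique global minimizer of $f_\beta$ and the only critical point in $\{f_\beta\le f_\beta(0)\}$. Every descent sequence that starts at 0 and has a critical accumulation point converges to $x_\beta$.*

*Proof.* The level set is compact by Lemma 2.5, so it contains a global minimizer. By Lemma 3.5 and Theorem 3.6(a), each of its critical points equals $x_\beta$. The values of the descent sequence thus decrease to the minimum, and all its accumulation points equal $x_\beta$. □

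The first-order spectral bundle method produces such a sequence [18, Theorem 3.13].

**3.6. Beyond the threshold.**

**Theorem 3.8.** *Let $0<\alpha<1/4$ in the model (1.1).*

*(a) For every $\beta>\beta_c$ there is $\epsilon>0$ such that w.h.p. no critical pair has deviation at most $\epsilon$.*

*(b) There is $\beta_1>\beta_c$ such that for every $\beta\in(\beta_c,\beta_1)$ the expected number of strict local minimizers of $f_\beta$ is at least $e^{cN}$ for large $m$.*

*Proof.* (a) At $q_*$ we have $V(1)<2\alpha\chi$. Also $V(\lambda)\ge\lambda V(1)>2\alpha\chi\lambda^2$ for small $\lambda$. Let $\lambda$ be the largest root of $V(\lambda)=2\alpha\chi\lambda^2$ in $(0,1)$. By (3.2) and $\psi'(1)=0$, we have $\psi'>0$ on $(\lambda,1)$. Hence $\Gamma(\lambda)=\psi(\lambda)<\psi(1)=0$. The inequality persists for $\hat\Gamma(\lambda)$ at small deviation, and (3.9) proves (a).

(b) 1) At $\beta=\beta_c$ and $q=q_*$ we have $\psi'(1)=\psi''(1)=0$. Since $V(\lambda)/\lambda$ is non-increasing, (3.2) gives $\psi'''(1)=-2A$ with $A>0$.

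For $\beta>\beta_c$ put $B=-\psi''(1)>0$, evaluated at $q_*(\beta)$. Then $B\to0$ as $\beta\downarrow\beta_c$. Given a constant $\gamma>0$, use (2.2) to choose $q=q_*+O(B^2)$ with $h(q)=-\gamma B^2$. The functions $D$ and $D_2$ are Lipschitz in $\theta$, so at this $q$ we have $\psi''(1)=-B+O(B^2)$. Consequently

$$B^{-3}\psi(1+Bu)\to-\gamma u-u^2/2-Au^3/3,$$

locally uniformly, together with two derivatives.

For $\gamma=1/(4A)$ the cubic has a horizontal inflection point with value $1/(24A^2)$. Take $\gamma$ slightly smaller. The cubic then has a nondegenerate local minimum with positive value, and positive slope just to the right of it. Meanwhile $\Pi=O(B^4)$.

So for $\beta$ close to $\beta_c$ there is $\lambda$ near 1 with

$$\psi'(\lambda)=0,\qquad\psi''(\lambda)>0,\qquad\psi(\lambda)>\Pi.\tag{3.13}$$

By (3.11) and continuity, (3.10) holds at a slightly larger value of $\lambda$.

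2) These properties persist for the hatted quantities when $q$ ranges over a small interval and $\omega(G)$ is small. They also persist when the coefficient of $\log\lambda$ is replaced by $n/N$. The corresponding $\lambda=\lambda(q,G)$ is then an exact saddle point of the Cauchy integral for (3.7) at $z=0$.

By (3.2), $\hat V(\lambda)-2\alpha\chi\lambda^2\ge c$. By (3.8) the modulus of the integrand therefore decays like $e^{-cN\phi^2}$ along the circle. The saddle point method gives

$$|\mathbb E\det\mathcal M_0|=\frac{n!}{N^n}e^{N(\hat\psi(\lambda)-\alpha\chi/2+o(1))}.\tag{3.14}$$

Lemma 3.2 bounds the $L^2$ norm of $\det\mathcal M_0$ by the same expression. Hence (3.14) is also a lower bound for the mean of $|\det\mathcal M_0|$ on any event of probability at least $1-e^{-cN}$.

3) Take the event that the margin is at least $2c_0$, the coefficients are bounded by $N$, and $\|\mathcal R\|\le K$. On this event $\|\mathcal M^{-1}\|\le K$. Indeed, a nearby point $(\tilde x,\tilde G)$ is a zero for an operator whose coefficients differ by at most $K|\Phi(\tilde x,\tilde G)|$, as in Lemma 3.1. Lemma 2.6(b) and (3.1) then bound its distance from $(x,G)$ by $K|\Phi(\tilde x,\tilde G)|$.

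As $\mathcal R$ has bounded rank,

$$|\det\mathcal M_0|=|\det\mathcal M|\,|\det(I-\mathcal M^{-1}\mathcal R)|\le K|\det\mathcal M|.$$

Now (3.6), (3.13) and (3.14) show that the expected number of critical pairs with margin at least $2c_0$ is exponentially large. By Lemma 2.6 they belong to distinct strict local minimizers. □

**3.7. Comments.** The results are not explained by convexity in $x$ or by Lagrangian duality. For $\beta>0$ and a fixed $Y$ of norm one, $Y\bullet\mathcal B''$ has the law of $\sqrt\beta\,W$. Its spectral distribution concentrates with failure probability $e^{-cN^2}$. A net of size $e^{O(N\log N)}$ shows that w.h.p. $Y\bullet\mathcal B''$ has $n/2+o(n)$ negative eigenvalues for *every* $Y\ne0$. The Lagrangian dual bound for (1.2) is therefore $-\infty$.

Where the top eigenvalue is simple, the Hessian of $f_\beta$ differs from such a matrix by a term of rank less than $m=o(n)$. So it too has $n/2+o(n)$ negative eigenvalues, on a dense open set of points. The stabilizing curvature appears only at high multiplicity. For diagonal operators the eigenvalues of $\mathcal D$ would be 0 or 1, and the analogue of $D-D_2$ in (2.5) would vanish.

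Several questions remain open. In the full range $\beta<\beta_c$ we prove optimality of $x_\beta$ only up to $o(1)$. Exact optimality is proved in the range of Theorem 3.7, whose constants we have not computed. Theorem 3.8(b) concerns an expectation and does not imply that (1.2) is hard above $\beta_c$. Finally, the proofs use Gaussian coefficients and do not cover the structured operators of controller synthesis.

## 4. Conclusion.

For Gaussian quadratic operators with $2n/m^2\to\alpha\in(0,1/4)$, the comparison between eigenvalue curvature and non-convexity suggested in [18] takes the exact form $D-D_2>2\alpha\chi$. While this inequality holds, a local method reaches the global optimal value up to $o(1)$ with high probability. Once it is reversed the branch of typical minimizers ceases to exist, and just beyond that point the expected number of local minimizers is exponential.
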